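# Asymptotic Isotropy and the Solvability of Cyclic Systems of Mixed Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We determine the uniformly convex, uniformly smooth Banach spaces in which every finite cyclic system of mixed variational inequalities is solvable under the Hilbert space contraction condition, measured through the duality mapping. They are the spaces in which $\|x+u_n\|-\|x+u_n'\|\to0$ for every $x$ and all weakly null sequences of unit vectors $(u_n)$, $(u_n')$. Within this class, the same condition holds exactly when every finite product $T$ of generalized projections satisfies $\inf\|Jx-JTx\|=0$. For $1<p<\infty$, $p\ne2$, both conclusions therefore hold in $\ell_p$ and fail in $L^p[0,1]$. In the latter space, and in certain arbitrarily small renormings of Hilbert space, two inequalities suffice for the failure.

## 1. Introduction

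In all that follows, $B$ is a real Banach space that is uniformly convex and uniformly smooth, and $J:B\to B^*$ is its normalized duality mapping. Convex sets are understood to be nonempty and closed.

For $i=1,\dots,m$, let $K_i\subset B$ be convex, let $f_i:K_i\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, let $A_i,S_i:B\to B^*$, and let $\rho_i>0$. Our problem is to find $x_i\in K_i$, with $x_0=x_m$, such that
$$\langle \rho_iA_ix_{i-1}+\rho_iS_ix_{i-1}+Jx_i-Jx_{i-1},\,x-x_i\rangle+f_i(x)-f_i(x_i)\ge0,\quad\forall x\in K_i. \tag{1}$$
Put $G_i=J-\rho_i(A_i+S_i)$. We call the system *contractive* if
$$\|G_ix-G_iy\|\le\theta_i\|Jx-Jy\|\quad(x,y\in B),\qquad\theta_1\cdots\theta_m<1. \tag{2}$$

If $B$ is a Hilbert space, a contractive system is the fixed point problem of a strict contraction. The two-step systems of Verma [1, 2] are of this kind. Wang, Tang and Zhang [3] treated (1) for $m=2$, with a common $K$ and $f$, in spaces that are both 2-uniformly convex and 2-uniformly smooth. Such spaces are isomorphic to Hilbert spaces [4]. The parameter condition in [3] has to absorb the Lipschitz constants of $J$ and of the generalized $f$-projection, and the resulting estimates imply (2) on $K$. This leaves the question of where (2) alone guarantees a solution. A different extension of Verma's system, based on sunny nonexpansive retractions, is given in [5].

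If $A_i=S_i=0$ and $f_i=0$, then (1) asks for a fixed point of a product $T$ of Alber's generalized projections [6]. In Hilbert space one exists when some $K_i$ is bounded [7]. For arbitrary convex sets, Bauschke [8] proved $\inf\|x-Tx\|=0$ in settling the zero displacement conjecture of Bauschke, Borwein and Lewis [9]; see the survey [10]. For Bregman projections, Alber and Butnariu [11] treat sets with a common point. Bauschke, Combettes and Noll [12] alternate left and right proximity operators, which share an objective function. System (1) need have neither feature.

We show that both questions have the same answer. Every contractive system is solvable, and every product of generalized projections has zero displacement, precisely when $B$ is *asymptotically isotropic* in the sense of Definition 3 (Theorem 13). The result concerns existence only, and the number $m$ in the general counterexample depends on the space. For $L^p[0,1]$, $p\neq 2$, and for certain spaces of the kind considered in [3], Theorem 15 gives a counterexample with $m=2$ and a single set $K$.

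Most of the work goes into necessity. A generalized projection can locate a point and record a prescribed response, but only at a very small scale. We show that any failure of isotropy allows finitely many projections to enlarge this response in infinitely many directions at once. The response itself follows an infinite polygonal path, an idea taken from Benyamini and Sternfeld [13] and Lin and Sternfeld [14]; compare also [15].

## 2. Preliminaries

We write $|\cdot|$ for Euclidean norms and put $\phi(y,x)=\|y\|^2-2\langle Jx,y\rangle+\|x\|^2$. The following facts are standard (see [6]).

- (a₁) $J$ is the derivative of $\frac12\|\cdot\|^2$. It is a homogeneous, norm-preserving bijection, and $J$, $J^{-1}$ are uniformly continuous on bounded sets.
- (a₂) On bounded sets, $\phi(y,x)=o(\|y-x\|)$ uniformly. Each of $\phi(y,x)\to0$ and $\langle Jx-Jy,x-y\rangle\to0$ implies $\|x-y\|\to0$ there.

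**Definition 1** (see [6, 16]). For $\xi\in B^*$, the *generalized $f$-projection* $\pi_K^f\xi$ is the minimizer of $\frac12\|y\|^2-\langle\xi,y\rangle+f(y)$ over $K$. We write $\pi_K=\pi_K^0$ and $\Pi_K=\pi_KJ$.

**Lemma 2** (see [16]). *A point $x\in K$ equals $\pi_K^f\xi$ if and only if $\langle Jx-\xi,y-x\rangle+f(y)-f(x)\ge0$ for all $y\in K$.*

Thus (1) reads $x_i=\pi_{K_i}^{f_i}G_ix_{i-1}$. Adding two such inequalities and using (a₂) shows that $\pi_K^f$ is continuous. It also gives two facts that hold uniformly for sets $K$ in a fixed ball.

- (a₃) The maps $\pi_K$ and $\Pi_K$ are uniformly equicontinuous on bounded sets.
- (a₄) If $\bar y\in K$ and $\langle J\bar y-Jx,y-\bar y\rangle\ge-\eta$ for all $y\in K$, then $\|\bar y-\Pi_Kx\|\to0$ as $\eta\to0$.

**Definition 3.** $B$ is *asymptotically isotropic* if $\|x+u_n\|-\|x+u_n'\|\to0$ whenever $x\in B$ and $(u_n)$, $(u_n')$ are weakly null sequences of unit vectors.

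**Remark 4.** This is a sequential way of asking that Milman's upper and lower asymptotic moduli [17] agree at each point. It is weaker than the condition used by Lim [18], in which the limit depends on $x$ only through $\|x\|$. In a reflexive space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set. Hence the condition extends to bounded weakly null nets whose norms have the same limit.

**Lemma 5** (Dvoretzky and Milman; see [19]). *Let $\dim B=\infty$. Given $d$, $\varepsilon>0$ and finitely many Lipschitz functions $\chi:B\to\mathbb R$, there is a linear map $Q:\mathbb R^d\to B$ such that, on the sphere $|w|=1$, we have $|\,\|Qw\|-1|\le\varepsilon$ and each $\chi\circ Q$ has oscillation at most $\varepsilon$.*

**Lemma 6** (Maurey; see [20]). *For $R,\varepsilon>0$ there is $k$ such that every convex combination of vectors of $B$ of norm at most $R$ lies within $\varepsilon$ of a convex combination of $k$ of them.*

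**Lemma 7** (see [13]). *The unit ball of $\ell_2$ has a Lipschitz self-map $F$ with $\inf|Fw-w|>0$.*

For the rest of this section, **$B$ is not asymptotically isotropic**. We use an integer parameter $L$. The symbol $o(1)$ refers to $L\to\infty$, uniformly in all indices and in all variables bounded independently of $L$.

**Proposition 8.** *There are $z\in B\setminus\{0\}$, a smooth and strictly convex norm on $X=\mathbb R\mathbf z\oplus\mathbb R\mathbf v\oplus\mathbb R^4$ and, for infinitely many $L$, vectors $e_j,v_j\in B$ ($j\ge-2$) depending on $L$, with the following properties.*

- (b₁) *The norm $\|\alpha\mathbf z+\beta\mathbf v+w\|$ depends only on $\alpha,\beta,|w|$ and is at least $\|\alpha\mathbf z+w\|$. Moreover $\|w\|=|w|$, $\|\mathbf v\|=1$, and $\|\mathbf z+\mathbf v\|\ne\|\mathbf z+w\|$ when $|w|=1$.*
- (b₂) *For $n\ge-1$, the maps*
$$U_n(\alpha\mathbf z+\beta\mathbf v+w)=\alpha z+\beta v_n+w_1e_{n-1}+w_2e_n+w_3e_{n+1}+w_4e_{n+2}$$
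*satisfy $\langle JU_nx,U_ny\rangle=\langle Jx,y\rangle+o(1)$.*
- (b₃) *Let $u$ be one of the vectors $e_j,v_j$. Let $x$ be a limit of linear combinations of $z$ and the remaining vectors, with bounded sums of absolute coefficients. Then $\langle Jx,u\rangle=o(1)$.*

*Proof.* Choose $z$ and two weakly null unit sequences along which $\|z+\cdot\|$ has limits differing by $2c>0$. Fix $L\geq 4$. Let $(u_n)$ be one of the two sequences, to be specified below, and take limits in $n$ along a free ultrafilter.

Lemma 5 gives a bounded universal net of linear maps $Q_\iota:\mathbb R^L\to B$ such that $\lim\|Q_\iota w\|=|w|$ and, for every Lipschitz $\chi$, $\lim\chi(Q_\iota w)$ depends only on $|w|$. As in the usual construction of spreading models [21], define
$$\Psi(\alpha;\beta_1,w_1;\dots;\beta_k,w_k)=\lim_{n_1}\lim_{\iota_1}\cdots\lim_{n_k}\lim_{\iota_k}\Big\|\alpha z+\sum_{i=1}^k(\beta_iu_{n_i}+Q_{\iota_i}w_i)\Big\|.$$
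This seminorm ignores zero pairs. Each inner limit is a convex Lipschitz function of the sum of the outer terms. Hence $\Psi$ depends on $w_i$ only through $|w_i|$ and is nondecreasing in $|w_i|$. By weak lower semicontinuity, it does not increase when some $\beta_i$ is replaced by $0$.

Choose $v_{-2},Q_{-2},v_{-1},Q_{-1},\dots$ successively from the sequence and the net so that
$$\Big\|\alpha z+\sum_i(\beta_iv_i+Q_iw_i)\Big\|\ \text{ is within } 1/L \text{ of the corresponding value of }\Psi \tag{3}$$
whenever at most $L^2$ pairs are nonzero and $|\alpha|,|\beta_i|,|w_i|\le L$. This is possible because each choice has to approximate only finitely many limits, each to within $1/(2L^3)$ on a compact set of coefficients.

Let $b_0,\dots,b_{L-1}$ be an orthonormal basis of $\mathbb R^L$, and let $\nu_k=\Psi(0;0,b_0;\dots;0,b_0)$ with $k$ pairs. The vectors defining $\nu_k$ and $\nu_{k+1}$ are at distance $1$, and their midpoint has seminorm at least $\nu_k$. So $\nu_k\le\nu_{k+1}(1-\delta_B(1/\nu_{k+1}))$, where $\delta_B$ is the modulus of convexity. Since $\nu_1=1$, we get $1\le\nu_L(1-\delta_B(1/\nu_L))^{L-1}$. Therefore $\nu_L\to\infty$.

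Put
$$e_j=\nu_L^{-1}\sum_{i=j}^{j+L-1}Q_ib_{j\bmod L}.$$
In $\sum t_je_j$, the argument of $Q_i$ has length $\nu_L^{-1}(\sum_{i-L<j\le i}t_j^2)^{1/2}$.

Let $N_L(\alpha,\beta,r)$ be the value of $\Psi$ on $L$ pairs with $\beta_1=\beta$, the other $\beta_i$ zero, and all $|w_i|=r/\nu_L$. For $U_n(\alpha\mathbf z+\beta\mathbf v+w)$, the lengths differ from this pattern, with $r=|w|$, in at most six places. Hence
$$\|U_n(\alpha\mathbf z+\beta\mathbf v+w)\|=N_L(\alpha,\beta,|w|)+o(1).$$
The number $N_L(1,0,1)$ does not depend on $(u_n)$. We may therefore choose $(u_n)$ so that $|N_L(1,1,0)-N_L(1,0,1)|\ge c$.

Along a subsequence, $N_L$ converges uniformly on bounded sets and defines a seminorm on $X$. This seminorm is at least $|\alpha|\|z\|$, and it is at least $\max(|\beta|,|w|)$ when $\alpha=0$. So it is a norm. It inherits uniform convexity and uniform smoothness from $B$, and it satisfies (b₁). By uniform smoothness, convergence of the norms implies convergence of their derivatives, which is (b₂).

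Finally, let $x$ in (b₃) have a bounded number of terms. By (3) and the monotonicity of $\Psi$, we have $\|x+su\|\ge\|x\|-o(1)$ for $|s|\le1$. Uniform smoothness gives $\langle Jx,u\rangle=o(1)$. The general case follows from Lemma 6 and (a₁). □

We now work in $X$. For a unit vector $a\in\mathbb R^4$, let $W=a^\perp\subset\mathbb R^4$ and put
$$g(s)=(\cos s)a+(\sin s)\mathbf v,\qquad M(s,s')=W+\mathbb R_+g(s)+\mathbb R_+g(s'),\qquad M_s=M(s,s).$$
An *$a$-pump* is a continuous map $p\mapsto p+\mu(p)a$ on $M_0$, with $\mu\ge0$, that is a limit, uniformly on bounded sets, of finite products of generalized projections onto sets $\alpha\mathbf z+M(s,s')$.

**Proposition 9.** *There is $\omega\in(0,\pi/2]$ with the following property. If $p_0\in\mathbb R^4$ and $p_0\cdot a>|p_0|\cos\omega$, then there is an $a$-pump with $\mu(p_0)>0$ and with $\mu(p)=0$ whenever $p\cdot a\le|p|\cos\omega$.*

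*Proof. Step 1: the angle.* Let $V=\mathbb R\mathbf v\oplus\mathbb R^4$. For $x=\alpha\mathbf z+\beta\mathbf v+w$, let $\hat x\in\mathbb R^4$ represent the restriction of $Jx$ to $\mathbb R^4$. By (b₁) and strict convexity, $\hat x$ is a positive multiple of $w$. Also $\langle Jx,\mathbf v\rangle=0$ when $\beta=0$.

For $x\in V$ and $\alpha>0$, let $y_\alpha(x)\in V$ be the unique point such that $J(\alpha\mathbf z+y_\alpha(x))$ and $Jx$ agree on $V$. Call $x$ *regular* if $y_\alpha(x)\in\mathbb R_+x$ for all $\alpha>0$, and *singular* otherwise. All points of $\mathbb R^4$ are regular by the preceding remarks. The singular points form an open cone that is invariant under $O(4)$.

Some singular point has $\beta>0$. Suppose otherwise, and let $y\in V\setminus\{0\}$ have $\beta\ge0$. Then $t\mapsto y_1(ty)$ is an unbounded path in $\mathbb R_+y$ starting at $0$, so it passes through $y$. Thus $J(\mathbf z+y)$ is a multiple of $Jy$ on $V$. It follows that $\|\mathbf z+y\|$ is constant along an arc of the unit sphere of $V$ from $\mathbf v$ to $\mathbb R^4$. This contradicts (b₁).

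By openness, we can now define $\omega\in(0,\pi/2]$ by
$$\sin\omega=\sup\{|\hat x|/\|x\|:\ x=\beta\mathbf v+w\text{ is singular},\ \beta\ge0\}. \tag{4}$$

*Step 2: motion without loss.* Let $\zeta$ be the functional on $Y=W\oplus\mathbb Rg(s)$ with kernel $W$ and $\zeta(g(s))=1$. For $q\in W$, the points $x\in Y$ with $Jx|_W=q$ form a curve $x(t)$ on which $Jx(t)|_Y=Jx(0)|_Y+t\zeta$. The function $\frac12\|x(t)\|^2$ is strictly convex, with derivative $\zeta(x(t))$. So $\|x(t)\|$ increases strictly from $|q|$ to $\infty$ on the part of the curve in $M_s$. For each $r\ge|q|$ there is thus exactly one point $x_s(q,r)\in M_s$ with $Jx|_W=q$ and $\|x\|=r$. It depends continuously on $(q,r)$.

Let $x\in M_s$ and $x'=\Pi_{M_{s'}}x$. Lemma 2 gives $Jx'|_W=Jx|_W$ and $\langle Jx,x'\rangle=\|x'\|^2$. By (a₂),
$$0\le\|x\|^2-\|x'\|^2=\min_{y\in M_{s'}}\phi(y,x)=o(|s-s'|)$$
as $s'-s\to0$, uniformly for bounded $x$. Successive projections along finer and finer partitions of an interval therefore converge to the map $x_s(q,r)\mapsto x_{s'}(q,r)$ between its endpoints.

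*Step 3: the gain.* Fix $\alpha>0$, $s\in[0,\pi/2)$ and $\varepsilon\in(0,1)$, and put $M'=M(s-\varepsilon,s+\varepsilon)$. Given $p=x_0(q,r)$, define
$$x=x_s(q,r),\qquad y=\Pi_{\alpha\mathbf z+M'}x,\qquad x'=\Pi_{M_s}y,\qquad P(p)=x_0(q,\|x'\|).$$
If $y_\alpha(x)\in M'$, then $Jy=Jx$ on $V$, and so $x'=x$.

If $y_\alpha(x)\notin M'$, then $Jy-Jx$ is nonzero on $V$. It vanishes on $W$ and is nonnegative at $g(s\pm\varepsilon)$, so it is positive at $g(s)$. Also $Jx'-Jy$ vanishes on $W$ and is nonnegative at $g(s)$. By Step 2, $\|x'\|>\|x\|$.

Hence $P$ is an $a$-pump, and $\mu(p)>0$ exactly when $y_\alpha(x)\notin M'$.

If $|q|>r\sin\omega$, then $x$ is regular by (4). If $|q|=r$, then $x=q$ is regular. In both cases $\mu(p)=0$. By continuity, $\mu(p)=0$ whenever $|q|\ge r\sin\omega$, that is, whenever $p\cdot a\le|p|\cos\omega$.

Now let $p_0=x_0(q,r)$ with $|q|<r\sin\omega$. Choose a singular $x=\beta\mathbf v+w$ with $\beta\ge0$, $\|x\|=r$ and $|\hat x|>|q|$. Rotate it so that $\hat x$ has $W$-component $q$ and positive $a$-component. Then $x=x_s(q,r)$ for some $s\in[0,\pi/2)$. For some $\alpha$ we have $y_\alpha(x)=\beta'\mathbf v+cw$ with $c>0$ and $\beta'\ne c\beta$. This point lies outside $M'$ when $\varepsilon$ is small, and then $\mu(p_0)>0$. □

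Let $\mathcal F$ be the set of nonnegative sequences $p=(p_j)_{j\ge0}$ supported within two consecutive indices, and write $e(p)=\sum p_je_j$. Let $\Phi:\mathcal F\to\mathcal F$ be bounded on bounded sets. We call $\Phi$ *realizable* if, for all $R,\eta>0$, there is $k$ such that, for all large $L$, some product $T$ of at most $k$ generalized projections onto subsets of the ball of radius $k$ satisfies
$$\|Te(p)-e(\Phi p)\|\le\eta\qquad(p\in\mathcal F,\ |p|\le R).$$
Compositions of realizable maps are realizable: approximate the outer map first and use (a₃).

**Proposition 10.** *For $0<\delta<\Lambda$ there is a realizable map $\Phi$ that preserves supports and satisfies $|\Phi p|\ge\Lambda$ whenever $|p|\ge\delta$.*

*Proof.* Let $a=(0,\cos\psi,\sin\psi,0)$, where $\psi=0$ or $\omega\le\psi\le\pi/2-\omega$. Take an $a$-pump from Proposition 9 and a residue class modulo $3$. Each $p\in\mathcal F$ is supported in $\{n-1,\dots,n+2\}$ for some $n\ge-1$ in this class. Let the pump act on these four coordinates. If two values of $n$ are possible, then $p$ is fixed under both choices.

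By the restriction on $\psi$, the inequality $p\cdot a>|p|\cos\omega$ forces the support of $p$ to contain that of $a$. We thus obtain a map $P:\mathcal F\to\mathcal F$ that preserves supports, decreases no coordinate, and commutes with the shift by $3$.

We claim that $P$ is realizable. The cone $M(s,s')$ is generated by the set $\mathcal G$ consisting of
$$0,\quad g(s),\quad g(s'),\quad\pm(1,0,0,0),\quad\pm(0,-\sin\psi,\cos\psi,0),\quad\pm(0,0,0,1).$$
Put $K=\alpha z+R'\,\overline{\operatorname{conv}}\bigcup_nU_n\mathcal G$, with $n$ running through the class. Let $x\in X$ be bounded and let $y=\Pi_{\alpha\mathbf z+M(s,s')}x$. Then $U_ny\in K$ for a large $R'$ independent of $L$.

By (b₂), the functional $JU_ny-JU_nx$ is $o(1)$ at $U_ny-\alpha z$ and is at least $-o(1)$ on $U_n\mathcal G$. By (b₃), it is $o(1)$ on all the other generators. So $\Pi_KU_nx=U_ny+o(1)$ by (a₄). Applying this to each factor of a product that approximates the pump proves the claim.

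Every nonzero $p\in\mathcal F$ either makes an angle less than $\omega$ with a coordinate vector or itself points in one of the permitted directions. Hence some such $P$ moves it. The set $\{p\in\mathcal F:\delta\le|p|\le\Lambda\}$ is compact up to shifts by multiples of $3$, so finitely many maps $P$ suffice to move all its points. Their composition never decreases $|p|$, and by compactness it increases $|p|$ by at least a fixed positive amount on this set. A high power of the composition is the required $\Phi$. □

## 3. Main Results

**Theorem 11.** *If $B$ is asymptotically isotropic, then every contractive system (1) has a solution.*

*Proof.* Fix $p_i\in K_i$ with $f_i(p_i)<\infty$, and let $E$ be a finite-dimensional subspace containing these points. Let $x=\pi^{f_i}_{K_i\cap E}\xi$. Lemma 2 with $y=p_i$, together with an affine minorant of $f_i$, gives $\|x\|^2\le(\|\xi\|+c)(\|x\|+c)$ with $c$ independent of $E$ and $\xi$. Hence
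$$\|\pi^{f_i}_{K_i\cap E}\xi\|\le\|\xi\|+2c. \tag{5}$$
Also $\|G_ix\|\le\theta_i\|x\|+\|G_i0\|$. By (2) and Brouwer's theorem, the system with the sets $K_i\cap E$ has a solution $(x_i^E)$, bounded independently of $E$.

Order the subspaces by inclusion and pass to a universal subnet. Then $x_i^E\rightharpoonup x_i\in K_i$. Testing with $p_i$ shows that $f_i(x_i)<\infty$. Put
$$c_i^E=x_i^E-x_i,\qquad t_i=\lim\|c_i^E\|,\qquad\mu_i=\min_{\eta\in B^*}\lim\|Jx_i^E-\eta\|,$$
and let $\eta_i$ attain the minimum. The first-order condition at $\eta_i$ says that $d_i^E=J^{-1}(Jx_i^E-\eta_i)$ is weakly null. Moreover $\lim\|d_i^E\|=\mu_i$ and $\lim\langle Jx_i^E,d_i^E\rangle=\mu_i^2$.

Suppose $\mu_i>0$, so that $t_i>0$. By convexity and Remark 4,
$$2\Big\langle Jx_i^E,\frac{t_i}{\mu_i}d_i^E-c_i^E\Big\rangle\le\Big\|x_i+\frac{t_i}{\mu_i}d_i^E\Big\|^2-\|x_i+c_i^E\|^2\to0.$$
Eventually $x_i\in E$, so we may test the $i$th inequality with $x_i$. Since $f_i$ is weakly lower semicontinuous and $c_i^E\rightharpoonup0$, we obtain
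$$t_i\mu_i\le\lim\langle Jx_i^E,c_i^E\rangle\le\lim\langle G_ix_{i-1}^E-G_iJ^{-1}\eta_{i-1},c_i^E\rangle\le\theta_i\mu_{i-1}t_i.$$
Thus $\mu_i\le\theta_i\mu_{i-1}$ for every $i$, and (2) forces all $\mu_i=0$. So $x_i^E\to x_i$ in norm. Each point of $K_i$ eventually lies in $E$, and passing to the limit gives (1). □

**Theorem 12.** *If $B$ is not asymptotically isotropic, then there are bounded convex sets $K_1,\dots,K_m$ such that*
$$\inf_{x\in B}\|x-\Pi_{K_m}\cdots\Pi_{K_1}x\|>0.$$
*For these sets, the contractive system (1) with $f_i=0$, $A_i=0$, $S_i=J$ has no solution when all the $\rho_i>0$ are sufficiently small.*

*Proof.* We use Proposition 8 with $L$ large. All other constants are chosen independently of $L$.

*Step 1: labels.* Let $C=z+\overline{\operatorname{conv}}\{0,v_0,v_1,\dots\}$. Define a path in $C$ by
$$\Gamma(n+t)=z+(1-t)v_n+tv_{n+1}\qquad(n\ge0,\ 0\le t\le1).$$
Applying the functionals $Jv_j$ gives $\|\sum t_jv_j\|\ge\max|t_j|-o(1)$ when $\sum|t_j|$ is bounded, and the same holds for $(e_j)$. In particular,
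$$\|\Gamma(s)-\Gamma(s')\|\ge\tfrac12\min(1,|s-s'|)-o(1).$$

For $x\in C$ put $r(x)=100\operatorname{dist}(x,\Gamma)$. If $r(x)<4$, choose $\ell(x)\ge0$ with $\|x-\Gamma(\ell(x))\|<0.04$. At two such points within $0.01$ of each other, the values of $\ell$ differ by less than $1/4$. Give $x$ the label
$$\lambda(x)=\begin{cases}\lfloor\max(\ell(x)+4-8r(x),\,0)\rfloor,&r(x)\le1,\\ *,&1<r(x)\le2\text{ and }\ell(x)\ge4,\\0,&\text{otherwise.}\end{cases}$$

Let $\delta=10^{-4}$ and $O(x)=\{y\in C:\|y-x\|<\delta\}$. Let $I(x)$ be the set of integer labels occurring in $O(x)$. Call $x$ *full* if $*$ does not occur there.

The set $I(x)$ lies within two consecutive integers. This is clear if $r>1$ throughout $O(x)$. Otherwise $\ell+4-8r$ is defined on $O(x)$ and varies there by less than $1$. It is negative at each point of $O(x)$ in the third case, so all the integer labels are given by the first formula.

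We shall construct a product $T:B\to C$ of generalized projections such that, for every $x\in C$,
$$\Big\|Tx-z-\sum_{j\in I(x)}t_jv_j\Big\|<\delta \tag{6}$$
for some *admissible weights*. This means $t_j\ge0$ and $\sum t_j\le1$, with $\sum t_j=1$ if $x$ is full. The weights may change from one formula to the next, and we write $I=I(x)$.

*Step 2: recording the labels.* On $C$ we have $\langle Jz,y\rangle=\|z\|^2+o(1)$. Hence $b_y=y/\|y\|$ satisfies $y=\|z\|^2b_y/\langle Jz,b_y\rangle+o(1)$, with denominators bounded away from zero. So $\|y-x\|\ge\delta$ keeps $b_y$ away from $b_x$. Uniform convexity then gives $\gamma>0$ such that
$$\langle Jx,b_y\rangle\le\langle Jx,b_x\rangle-\gamma\qquad(x\in C,\ y\in C\setminus O(x)).$$

Put $e_*=0$, $\kappa=\gamma/20$ and
$$D_1=\kappa\,\overline{\operatorname{conv}}\{b_y+e_{\lambda(y)}:y\in C\}.$$
The point $x_1=\Pi_{D_1}x$ maximizes the functional $Jx-Jx_1$ on $D_1$. Here $\|Jx_1\|\le3\kappa$ and $\langle Jx,e_j\rangle=o(1)$. So every generator with $y\notin O(x)$ falls short of the generator with $y=x$ by a fixed amount. Therefore $x_1$ lies in the closed convex hull of the generators with $y\in O(x)$. That is,
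$$x_1=\kappa\Big(b+\sum_{j\in I}t_je_j\Big),\qquad b\in\overline{\operatorname{conv}}\{b_y:y\in C\}, \tag{7}$$
with admissible weights.

*Step 3: enlarging the record.* We need two observations.

(A) Let $(g_j)$ be $(e_j)$, $(v_j)$ or $(e_j+v_j)$, and let $K=y_0+\sigma\,\overline{\operatorname{conv}}\{0,g_0,g_1,\dots\}$ with $y_0\in\{0,z\}$. Suppose $\langle Jy,g_j\rangle=o(1)$ for $j\notin I$. Then
$$\Pi_Ky=y_0+\sigma\sum_{j\in I}t_jg_j+o(1),\qquad t_j\ge0,\quad\sum t_j\le1.$$
Moreover $\sum t_j=1$ if $\langle Jy,g_j\rangle>3(\|y_0\|+3\sigma)$ for some $j\in I$.

To see this, let $\bar y$ be the projection of $y$ onto the simplex with vertices $y_0$ and $y_0+\sigma g_j$, $j\in I$. By (b₃), $\langle J\bar y-Jy,g_j\rangle=o(1)$ for $j\notin I$, so (a₄) applies. If the weights of $\bar y$ have sum less than $1$, then $\langle Jy,g_j\rangle\le\langle J\bar y,g_j\rangle\le3(\|y_0\|+3\sigma)$ for all $j\in I$.

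(B) Let $(g_j)$ be $(e_j)$ or $(v_j)$, and let $u=\sum_It_jg_j$ be a convex combination. Let $b$ be as in (b₃), involving none of the $g_j$. Then $\|u\|\ge\frac12-o(1)$ and $\langle Jb,u\rangle=o(1)$. By (a₂), there is $c>0$, depending only on the bound for $b$, such that
$$\max_{j\in I}\langle J(\sigma(b+u)),g_j\rangle\ge c\sigma\qquad(\sigma>0).$$

Fix one $c$ for the two uses of (B) below. Choose $\kappa'=c\kappa/10$ and $\sigma>3(\|z\|+3)/c$, and put
$$D_2=\kappa'\,\overline{\operatorname{conv}}\{0,e_j:j\ge0\},\qquad D_3=\sigma\,\overline{\operatorname{conv}}\{0,e_j+v_j:j\ge0\}.$$
By (7), (A) and (B), we have $\Pi_{D_2}x_1=e(p)+o(1)$. Here $p\in\mathcal F$ is supported in $I$, $|p|\le\kappa'$, and $|p|\ge\kappa'/2$ if $x$ is full.

Take $\Phi$ from Proposition 10 for the bounds $\min(\kappa'/2,\sigma)$ and $20\sigma$. For full $x$, some coordinate of $\Phi p$ exceeds $10\sigma$. By (A) and (b₂),
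$$\Pi_{D_3}e(\Phi p)=\sigma\sum_{j\in I}t_j(e_j+v_j)+o(1)$$
with admissible weights. By (A) and (B) again,
$$\Pi_C\Pi_{D_3}e(\Phi p)=z+\sum_{j\in I}t_jv_j+o(1)$$
with admissible weights.

Let $T'$ realize $\Phi$ on $\{|p|\le\kappa'\}$ with a sufficiently small error, and then take $L$ large. By (a₃), $T=\Pi_C\Pi_{D_3}T'\Pi_{D_2}\Pi_{D_1}$ satisfies (6).

*Step 4: displacement.* Suppose that $x\in C$ and $\|x-Tx\|<\delta$. Then $x'=z+\sum_It_jv_j$ satisfies $\|x-x'\|<2\delta$.

If $x$ is full, then $x'$ lies on $\Gamma$. So $r<0.03$ on $O(x)$, and every $j\in I$ exceeds $\ell(x)+2$.

If $x$ is not full, then $0.98<r<2.02$ on $O(x)$ and $\ell(x)>3.75$. So every $j\in I$ is less than $\ell(x)-3$.

In both cases $I$ avoids the indices that occur in $\Gamma(\ell(x))$. Hence $\|x'-\Gamma(\ell(x))\|\ge\frac12-o(1)$. But this distance is less than $0.04+2\delta$, a contradiction.

Thus $\|x-Tx\|\ge\delta$ on $C$. If $\|x-Tx\|$ could be arbitrarily small on $B$, then by (a₃) the same would hold at the points $Tx\in C$. This proves the first assertion. Solutions of $x_i=\Pi_{K_i}((1-\rho_i)x_{i-1})$ with all $\rho_i\to0$ would give approximate fixed points by (a₃), and this proves the second. □

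**Theorem 13.** *For a uniformly convex and uniformly smooth Banach space $B$, the following are equivalent.*

- (i) *$B$ is asymptotically isotropic.*
- (ii) *For every $m$, every contractive system (1) has a solution.*
- (iii) *Every finite product $T$ of generalized projections satisfies $\inf_{x\in B}\|Jx-JTx\|=0$.*
- (iv)* Every finite product $T$ of generalized projections onto bounded sets satisfies $\inf_{x\in B}\|x-Tx\|=0$.*

*Proof.* Theorem 11 gives (i)⇒(ii), property (a₁) gives (iii)⇒(iv), and Theorem 12 gives (iv)⇒(i).

Assume (ii) and let $T=\Pi_{K_m}\cdots\Pi_{K_1}$. For $0<\theta<1$, take $G_1=\theta J$ and $G_i=J$ for $i>1$. We obtain points $y_i=\Pi_{K_i}y_{i-1}$ with $y_0=\theta y_m$. Put $R=\|y_m\|$. Then $\|Jy_0-JTy_0\|=(1-\theta)R$, and we show that this tends to $0$ as $\theta\to1$.

Only sequences with $R\to\infty$ need attention. By (5), $\|y_i\|\le R+O(1)$. Test the $i$th inequality with a fixed point $p_i\in K_i$ and add. This gives
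$$(1-\theta^2)R^2+\sum_i\phi(y_i,y_{i-1})\le2\sum_i\|p_i\|\,\|Jy_i-Jy_{i-1}\|.$$
The right side is $O(R)$, so $\phi(y_i/R,y_{i-1}/R)\to0$. By (a₁) and (a₂), the right side is then $o(R)$. Hence $(1-\theta)R\to0$. □

**Corollary 14.** *Let $1<p<\infty$. Statements (ii)–(iv) hold in every closed subspace of $\ell_p$. For $p\ne2$, they all fail in $L^p[0,1]$, in the Schatten class $\mathcal S_p$, and in $\ell_p\oplus_2\ell_p$.*

*Proof.* In $\ell_p$ we have $\|x+u_n\|^p\to\|x\|^p+1$ for every weakly null unit sequence. In $L^p[0,1]$ take $x=1$. Disjointly supported unit vectors give the limit $2^{1/p}$, and the Rademacher functions give $2^{1-1/p}$.

In $\mathcal S_p$ take $x=e_{11}$ and the matrix units $e_{nn}$ and $e_{1n}$. In $\ell_p\oplus_2\ell_p$ take $x=(e_1,0)$ and the unit vector bases of the two summands. In both cases the two limits are $2^{1/p}$ and $2^{1/2}$. □

We finally return to the two-inequality system of [3]. Let $\mathbf 1_1,\mathbf 1_2$ be the indicators of the two halves of $[0,1]$, and let $r_n$ ($n\ge2$) be the Rademacher functions, which have mean zero on each half. Let $E$ be the closed span in $L^2$ of the functions $r_n\mathbf 1_i$, and put $Y=E\oplus\operatorname{span}\{\mathbf 1_1,\mathbf 1_2\}$. By Khintchine's inequality, all $L^q$ norms with $q<\infty$ are equivalent on $Y$.

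For $\kappa>0$, let $Y_\kappa$ be $Y$ with the norm $(\|x\|_2^2+\kappa\|x\|_4^2)^{1/2}$. Its duality mapping is Lipschitz and strongly monotone, so $Y_\kappa$ is 2-uniformly smooth and 2-uniformly convex. As $\kappa\to0$, this norm tends to the Hilbert norm uniformly on the unit ball.

**Theorem 15.** *Let $B=L^p[0,1]$ with $1<p<\infty$, $p\ne2$, or let $B=Y_\kappa$ with $\kappa>0$.*

- (i) *There are bounded convex sets $C,D$ with $\inf_{x\in B}\|x-\Pi_C\Pi_Dx\|>0$.*
- (ii) *There are a bounded convex set $K$ and $a\in B^*$ such that the contractive system (1) with*
$$m=2,\quad K_1=K_2=K,\quad f_i=0,\quad S_1=S_2=J,\quad A_1\equiv-a/\rho_1,\quad A_2\equiv a/\rho_2$$
*has no solution for all sufficiently small $\rho_1,\rho_2>0$.*

*Proof.* Put $x_0=\mathbf 1_1+2\cdot\mathbf 1_2$ and $y_0=\mathbf 1_1+\mathbf 1_2$. For $c\ne0$, the first-order Taylor remainder of $t\mapsto|t|^{p-2}t$ at $c$, with increment $s$, is $O(s^2+|s|^{p+2})$. By Khintchine's inequality, $J|_Y$ is therefore Fréchet differentiable at $x_0$ and $y_0$.

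For $x=x_0$ or $y_0$, the functional $Jx$ vanishes on $E$. In $L^p$, for $e,e'\in E$,
$$\langle J'(x)e,e'\rangle=(p-1)\|x\|_p^{2-p}\int|x|^{p-2}ee'.$$
In $Y_\kappa$ one takes $\kappa$ times this form with $p=4$ and adds $\int ee'$. We can thus identify $E$ with $\ell_2\oplus\ell_2$ so that $J'(y_0)$ gives the standard inner product and $J'(x_0)$ gives $M=\operatorname{diag}(m_1,m_2)$, with $m_1\ne m_2$ both positive.

Let $\Omega$ be the unit ball of $\ell_2$, let $F$ be as in Lemma 7, and write $\tilde w=(w,w)$. Since $m_1\ne m_2$, the equations
$$m_1\gamma_1+m_2\gamma_2=w,\qquad\gamma_1+\gamma_2=(m_1+m_2)(w-Fw)$$
define a Lipschitz map $\gamma=(\gamma_1,\gamma_2):\Omega\to E$. Fix $\tau\in(0,1)$ with $\tau\operatorname{Lip}(\gamma)^2\le1$, and put
$$v(w)=M\tilde w-\tau\gamma(w),\qquad t(w)=\tfrac\tau2|w|^2-\tfrac{\tau^2}2|\gamma(w)|^2,\qquad w^+=w+\tau(Fw-w)\in\Omega.$$
Then $\langle v(w),\tilde w'\rangle=(m_1+m_2)\langle w^+,w'\rangle$ for all $w'\in\ell_2$. For $w'\in\Omega$ we also have
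$$t(w')-t(w)+\langle v(w)-M\tilde w,\,v(w')-v(w)\rangle=\tfrac\tau2|w'-w|^2-\tfrac{\tau^2}2|\gamma(w')-\gamma(w)|^2\ge0. \tag{8}$$
This is a form of the smooth convex interpolation inequality of [22].

Let $u=Jy_0-Jx_0$, which vanishes on $E$ and satisfies $\langle u,y_0-x_0\rangle>0$. Fix $\lambda\ne1$ and put $a=\lambda u$. Choose $n\in Y$ with $\langle u-a,n\rangle=1$. Define
$$C=\{x_0+\varepsilon\tilde w:w\in\Omega\},\qquad D=\overline{\operatorname{conv}}\{y_0+\varepsilon v(w)+\varepsilon^2t(w)n:w\in\Omega\}.$$
Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $w$.

For $x=x_0+\varepsilon\tilde w$, write $y=\pi_D(Jx+a)=y_0+\varepsilon v+\varepsilon^2tn$, where $(v,t)$ lies in the closed convex hull of the pairs $(v(w'),t(w'))$. Test Lemma 2 with the generator corresponding to $w$ and divide by $\varepsilon^2$. This gives
$$0\le t(w)-t+\langle v-M\tilde w,\,v(w)-v\rangle+o(1).$$
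Inequality (8) remains valid with $(v,t)$ in place of $(v(w'),t(w'))$ on its left side. Adding the two inequalities yields $v=v(w)+o(1)$.

Next write $\pi_C(Jy-a)=x_0+\varepsilon\tilde w'$ and test with the point corresponding to $w^+$. This gives $(m_1+m_2)|w'-w^+|^2\le o(1)$. Since $|w^+-w|$ is bounded away from zero, for small $\varepsilon$ we have
$$\inf_{x\in C}\|x-\pi_C(J\pi_D(Jx+a)-a)\|>0. \tag{9}$$
Taking $\lambda=0$ and using (a₃) proves (i).

For (ii), let $R=\|x_0\|+\|y_0\|+1$, and take $\lambda>1$ with $\langle a,y_0-x_0\rangle>4R^2$. For small $\varepsilon$, the convex set $K=\operatorname{conv}(C\cup D)$ lies in the ball of radius $R$, and $\langle a,y-x\rangle\ge4R^2$ for all $x\in C$, $y\in D$.

Let $\|\xi\|\le R$ and $y=\pi_D(\xi+a)$. Then $\langle Jy-\xi-a,x-y\rangle\ge0$ for all $x\in C$, so $\pi_K(\xi+a)=\pi_D(\xi+a)$. In the same way, $\pi_K(\xi-a)=\pi_C(\xi-a)$. For $\rho_1,\rho_2<1$, a solution of the system therefore satisfies
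$$x_1=\pi_D((1-\rho_1)Jx_2+a),\qquad x_2=\pi_C((1-\rho_2)Jx_1-a).$$
For small $\rho_1,\rho_2$, this contradicts (9) and (a₃). □
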